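# Near-optimal distributionally robust LQR with multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the min–max linear quadratic regulator for systems with multiplicative noise whose law has bounded covariance and a mean in an ellipsoid. The semidefinite program of Coppens, Schuurmans and Patrinos enlarges this ellipsoid by up to the square root of the noise dimension, and optimizes a quadratic upper bound instead of the cost. We give two methods with dimension-free guarantees for the min–max cost itself.

The first starts from a robustly stabilizing gain, such as theirs. It returns a controller within a factor $1+\varepsilon$ of the best policy that is multi-affine in past disturbances, and hence of every linear controller. This controller uses measured past disturbances. The running time is a fixed polynomial in the dimensions, times a large function of $\varepsilon$, the radius and the ratio of total to stage cost for the initial gain.

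The second applies when the normalized radius $\rho$ and the nominal cost ratio $\kappa$ satisfy $\kappa\rho\le1/10$. A small semidefinite program then gives a static gain within a factor $1+700(\kappa\rho)^3$ of the best causal policy. Unless P = NP, no polynomial-time method improves the exponent 3, and no approximation scheme is also polynomial in $1/\varepsilon$.

## 1. Introduction

Linear systems whose matrices are redrawn at every step are a classical model of parameter variation (Wonham, 1967; Morozan, 1983). Their linear quadratic regulator (LQR) depends only on the first two moments of the noise. When these moments are estimated from $M$ samples, distributionally robust (DR) control minimizes the worst expected cost over a confidence set of laws (Delage and Ye, 2010).

Coppens, Schuurmans and Patrinos (2020), henceforth CSP, solve this problem exactly when the mean is known. For an uncertain mean, their Theorem 10 gives a semidefinite program (SDP) that returns a stabilizing gain and a cost bound. It makes two approximations. A common quadratic function replaces the cost. The resulting robust matrix inequality is then relaxed following Ben-Tal et al. (2000), which can enlarge the radius by a factor $\sqrt{n_w}$, where $n_w$ is the noise dimension. The distance to the min–max value is not bounded.

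Coppens and Patrinos (2020, 2022) later proved $O(1/M)$ suboptimality for empirical and second-moment robust designs. Their benchmark is the optimum under the true law, rather than the min–max value. Das et al. (2024) treat DR predictive control by semi-infinite programming.

More is known for additive noise (Taşkesen et al., 2025). Closest to our setting, Fiechtner and Blanchet (2026a,b) consider a finite horizon with one unknown law shared by all stages. They obtain exact SDPs over affine disturbance feedback, and show that nonlinear policies can do better. Their design around a shifted mean, and their view of regret as an estimation loss, both have counterparts below. In their problem the cost of an affine policy is quadratic in the mean. With multiplicative noise it is not, and the problem is NP-hard.

We make three contributions.

- Given a robustly stabilizing gain, we remove both approximations of CSP up to a factor $1+\varepsilon$, within a class of disturbance-feedback policies that contains all linear controllers (Theorem 4). For fixed $\varepsilon$, radius and cost ratio, the running time is polynomial, with an exponent independent of these parameters.
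- For $\kappa\rho\le1/10$, we compute a static gain and a certificate with relative error $O((\kappa\rho)^3)$ against all causal policies (Theorem 6). With the radii of CSP this is $O(M^{-3/2})$. The quadratic-bound problem, even if solved exactly, can lose order $M^{-1/2}$ in the certificate and $M^{-1}$ in the gain (Example 1).
- Unless P = NP, the exponent 3 is optimal and there is no fully polynomial approximation scheme (Theorem 9).

Several tools are borrowed. Disturbance feedback, including polynomial versions, is a standard convex parametrization (Ben-Tal et al., 2004; Goulart et al., 2006; Bertsimas et al., 2011). Lemma 2 adapts low-rank enumeration (Frieze and Kannan, 1999; Fernandez de la Vega et al., 2005). Differentiating Riccati solutions along a path is in the spirit of Simchowitz and Foster (2020), and our lower bound uses the two-point method of Le Cam (1973). Hardness of robust stability analysis goes back to Nemirovskii (1993). Our reduction uses the cubic form of Nesterov (2003).

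### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the semidefinite order, and $\mathbb B=\{\delta\in\mathbb R^{n_w}:|\delta|\le\rho\}$ with $\rho>0$. The law $\mathcal N(\delta,I)$ is denoted by $\nu_\delta$, and $\mathbb E_\delta$ is expectation when the disturbances are i.i.d. with this law.

## 2. Problem statement

Consider
$$x_{k+1}=A(w_k)x_k+B(w_k)u_k,\qquad A(w)=A_0+\sum_{i=1}^{n_w}w^{(i)}A_i,\quad B(w)=B_0+\sum_{i=1}^{n_w}w^{(i)}B_i,\tag{1}$$
with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$ and i.i.d. disturbances $w_k\sim\nu$. The initial state is independent of the disturbances and has second moment $X_0\ne0$. It may be deterministic. Put $z_k=(x_k,u_k)$ and $C=\operatorname{diag}(Q,R)\succ0$. The cost of a policy $u$ is
$$J(u,\nu)=\mathbb E\sum_{k\ge0}z_k^\top Cz_k .$$

A sequence $(y_k)$ is *causal* if $y_k$ is a measurable function of $(x_0,w_0,\dots,w_{k-1})$. It is *multi-affine* if this function is linear in $x_0$ and affine in each $w_j$ separately. Multi-affine inputs generate multi-affine states. Every linear controller $u_k=\sum_{j\le k}K_{kj}x_j$ defines a multi-affine policy. We identify a gain $K$ with the policy $u_k=Kx_k$.

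### 2.1 Nominal problem

Suppose (1) is mean-square stabilizable under $\nu_\delta$. Then the Riccati equation has a unique solution $P_\delta\succ0$, and its gain $K_\delta$ is mean-square stabilizing (Morozan, 1983; CSP, Proposition 3). With $H_\delta=R+\mathbb E_\delta[B(w)^\top P_\delta B(w)]$, the Riccati equation is equivalent to
$$z^\top Cz+\mathbb E_\delta[x_+^\top P_\delta x_+]=x^\top P_\delta x+(u-K_\delta x)^\top H_\delta(u-K_\delta x)\tag{2}$$
for all $z=(x,u)$, where $x_+=A(w)x+B(w)u$. The optimal cost is $V(\delta)=\operatorname{tr}(P_\delta X_0)$.

### 2.2 Data-driven problem

The ambiguity set of CSP consists of the laws whose mean $\mu$ and covariance $\Sigma$ satisfy
$$(\mu-\hat\mu)^\top\hat\Sigma^{-1}(\mu-\hat\mu)\le r_\mu,\qquad\Sigma\preceq r_\Sigma\hat\Sigma .$$
Write the original disturbance as $\hat\mu+(r_\Sigma\hat\Sigma)^{1/2}w$, and absorb this change into the matrices of (1). The set becomes
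$$\mathcal A=\{\nu:\ \mathbb E_\nu w\in\mathbb B,\ \operatorname{Cov}_\nu w\preceq I\},\qquad\rho^2=r_\mu/r_\Sigma .$$
The DR problem is to minimize $\bar J(u)=\sup_{\nu\in\mathcal A}J(u,\nu)$. We denote its infimum over causal policies by $J^\star$, and over multi-affine policies by $J^{\rm ma}\ge J^\star$.

When feasible, the SDP of CSP (with its radius matched to $\mathcal A$) returns $\hat K$ and $\hat P$ such that
$$\hat P\succeq Q+\hat K^\top R\hat K+\mathbb E_\nu\big[(A(w)+B(w)\hat K)^\top\hat P(A(w)+B(w)\hat K)\big]\quad\text{for all }\nu\in\mathcal A.\tag{3}$$
Its certificate is $\operatorname{tr}(\hat PX_0)$. Condition (3) is conservative even before it is relaxed.

**Example 1 (Motivating example).** Take $n_w=1$, $\rho\le1$, and $Q,R,X_0$ equal to identity matrices. There are four states and two inputs, with
$$a^\pm_{k+1}=0,\qquad b^\pm_{k+1}=(1\pm w_k)a^\pm_k+u_k^\pm .$$
Under $\nu_\delta$, the gain $u^\pm=d\,a^\pm$ costs $6+2d^2+2(1+d)^2+2\delta^2$, and smaller variances cost less. Taking $d=-1/2$ gives $J^\star\le7+2\rho^2$.

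Condition (3) implies $\hat P\succeq P_\rho$ and $\hat P\succeq P_{-\rho}$. Both $a$-entries on the diagonal of $\hat P$ are therefore at least $2+(1+\rho)^2/2$, and $\operatorname{tr}\hat P\ge7+2\rho+\rho^2$. This value is attained, and attaining it forces the gain with $d=-(1+\rho)/2$. The worst-case cost of that gain is $7+3\rho^2$. The best certificate of the form (3) thus exceeds $J^\star$ by at least $\rho$, and its gain loses at least $\rho^2$.

## 3. Dependence of the cost on the mean

For causal sequences define
$$\langle y_k,\tilde y_k\rangle_\delta=\mathbb E_\delta[y_k^\top C\tilde y_k],\qquad\langle y,\tilde y\rangle_\delta=\sum_k\langle y_k,\tilde y_k\rangle_\delta,$$
with associated norms $\|\cdot\|_\delta$. Functions that agree almost surely are identified. The next two lemmas also hold with any stage-dependent positive definite weights in place of $C$.

**Lemma 1 (Change of mean).** *Let $y,\tilde y$ be multi-affine.*

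1. *If $\nu$ has mean $\delta$ and covariance at most $I$, then $\mathbb E_\nu[y_k^\top Cy_k]\le\|y_k\|_\delta^2$.*
2. *For all $\delta,\theta$, we have $\|y_k\|_\delta^2\le e^{k|\delta-\theta|}\|y_k\|_\theta^2$.*
3. *For $r\in\{1,2,3\}$, any $r$-th derivative of $\delta\mapsto\langle y_k,\tilde y_k\rangle_\delta$ along unit directions has absolute value at most $k(k+1)\cdots(k+r-1)\|y_k\|_\delta\|\tilde y_k\|_\delta$.*

*Proof.* Expand in the monomials $w_0^{(i_0)}\cdots w_{k-1}^{(i_{k-1})}$, where $w^{(0)}=1$. Their Gram matrix is $S^{\otimes k}$, where $S$ is the second moment of $(1,w)$. Under $\nu_\delta$ this is
$$S_\delta=\begin{bmatrix}1&\delta^\top\\\delta&I+\delta\delta^\top\end{bmatrix}.$$
Part 1 follows from $0\preceq S\preceq S_\delta$.

Translating the disturbances reduces part 2 to $\theta=0$ and part 3 to $\delta=0$. The largest eigenvalue of $S_\delta$ is $e^{2\operatorname{arsinh}(|\delta|/2)}\le e^{|\delta|}$, which proves part 2. At zero, the first and second derivatives of $S_\delta$ have norms at most 1 and 2, and the third vanishes. Leibniz's rule gives the bounds $k$, $k(k-1)+2k$ and $k(k-1)(k-2)+6k(k-1)$, which prove part 3. ∎

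In particular, $\bar J(u)=\sup_{\delta\in\mathbb B}J(u,\nu_\delta)$ for multi-affine $u$.

The variance of the noise already charges a policy for its sensitivity to the mean. Consequently, only a few directions of the mean can matter. Let $\partial_hy$ be the derivative of $y$ when all disturbances are shifted along $h$, and define the symmetric matrix $\Xi$ by $h^\top\Xi h=\|\partial_hy\|_0^2$.

**Lemma 2 (Dimension-free search).** *Let $y=(y_0,\dots,y_T)$ be multi-affine and let $d\ge1$ be an integer. An eigendecomposition of $\Xi$ yields a set $\mathcal G\subset\mathbb B$ of at most $8^d$ points such that*
$$\max_{\delta\in\mathcal G}\|y\|_\delta\ge\max_{\delta\in\mathbb B}\|y\|_\delta-e^{T\rho/2}T\rho\sqrt{2/d}\;\|y\|_0 .$$

*Proof.* The monomials are orthonormal under $\nu_0$, so $\sum_i\|\partial y/\partial w_j^{(i)}\|_0^2\le\|y\|_0^2$ for each $j$. Cauchy–Schwarz over $j$ gives $\operatorname{tr}\Xi\le T^2\|y\|_0^2$.

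Since $\|y\|_\delta=\|y(\cdot+\delta)\|_0$, integration along a segment and Lemma 1(2) give
$$\big|\|y\|_\delta-\|y\|_\theta\big|\le e^{T\rho/2}\big((\delta-\theta)^\top\Xi(\delta-\theta)\big)^{1/2},\qquad\delta,\theta\in\mathbb B .$$
Use an eigenbasis of $\Xi$ ordered by decreasing eigenvalue. Let $\mathcal G$ contain the points of $\mathbb B$ whose first $\min(d,n_w)$ coordinates are integer multiples of $\rho/\sqrt d$ and whose other coordinates vanish. The corresponding integer vectors have $\ell_1$ norm at most $d$, so there are at most $2^d\binom{2d}{d}\le8^d$ of them.

Given $\delta\in\mathbb B$, round its leading coordinates toward zero and delete the others to obtain $\theta\in\mathcal G$. Each deleted coordinate has eigenvalue at most $\operatorname{tr}\Xi/d$. Hence $(\delta-\theta)^\top\Xi(\delta-\theta)\le2\rho^2\operatorname{tr}\Xi/d$. ∎

For small radii we use an explicit model of
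$$F(\theta,\delta)=J(K_\theta,\nu_\delta),$$
the cost of designing for mean $\theta$ when the mean is $\delta$. Suppose (1) is mean-square stabilizable under $\nu_0$, and put
$$\kappa=\lambda_{\max}(Q^{-1}P_0)\ge1,\qquad\alpha=\kappa\rho,\qquad D_j=A_j+B_jK_0 .$$
With sums over $j=0,\dots,n_w$, solve the Lyapunov equations
$$X=X_0+\sum_jD_jXD_j^\top,\qquad Y_i=\sum_jD_j^\top Y_iD_j+D_i^\top P_0D_0+D_0^\top P_0D_i\quad(1\le i\le n_w).$$
Set $E_i=\sum_jB_j^\top Y_iD_j+B_i^\top P_0D_0+B_0^\top P_0D_i$. For $1\le i,l\le n_w$, define
$$g_i=\operatorname{tr}(Y_iX_0),\qquad\Gamma_{il}=\operatorname{tr}(E_i^\top H_0^{-1}E_lX),$$
$$\Psi_{il}=\operatorname{tr}\big((D_i^\top P_0D_l+D_i^\top Y_lD_0+D_l^\top Y_iD_0)X\big).$$
Then $\Gamma\succeq0$. With $W=\Psi-\Gamma$, the model is
$$q(\theta,\delta)=V(0)+g^\top\delta+\delta^\top W\delta+(\theta-\delta)^\top\Gamma(\theta-\delta).$$

**Proposition 3 (Quadratic model).** *Suppose $\alpha\le1/10$. For every $\theta\in\mathbb B$, the gain $K_\theta$ exists and is mean-square stabilizing under every law in $\mathcal A$. Moreover,*
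$$|F(\theta,\delta)-q(\theta,\delta)|\le181\,\epsilon_0\quad(\theta,\delta\in\mathbb B),\qquad\epsilon_0:=\frac{\alpha^3V(0)}{(1-\alpha)^4}\le1.53\,\alpha^3V(0).$$

*Proof.* See Appendix A. ∎

## 4. Distributionally robust LQR

We first treat arbitrary radii, and then the small radii that arise from large samples.

### 4.1 Arbitrary radius

We count operations on real numbers, charging $O(n^3)$ for a symmetric eigendecomposition of order $n$.

**Theorem 4 (Approximation scheme).** *Suppose we are given a gain $\hat K$ and a number $\hat\kappa$ such that, from every initial state $x$ and under every law in $\mathcal A$, the cost of $\hat K$ is at most $\hat\kappa\,x^\top Qx$. For each $\varepsilon\in(0,1)$, one can compute a multi-affine policy $\hat u$ and a number $\hat\gamma$ with*
$$\bar J(\hat u)\le\hat\gamma\le(1+\varepsilon)J^{\rm ma}.$$
*Under every law in $\mathcal A$, the closed-loop second moment $\mathbb E|x_k|^2$ decays exponentially. The computation takes at most $\phi(\hat\kappa,\rho,\varepsilon)(n_x+n_u+n_w)^{c}$ operations, where $c$ is an absolute constant and $\phi$ depends only on its three arguments.*

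*The policy uses measured past disturbances during the first $\lceil10\hat\kappa^2/\varepsilon\rceil$ steps, and is $u_k=\hat Kx_k$ afterwards.*

*Proof.* See Appendix B.1. ∎

**Remark 5.** The hypothesis holds whenever the SDP of CSP is feasible, with $\hat\kappa=\lambda_{\max}(Q^{-1}\hat P)$. It does not require a common quadratic Lyapunov function. The conclusion bounds $\hat\gamma$ by $1+\varepsilon$ times the worst-case cost of every linear controller, whether static, dynamic or time-varying. Our $\phi$ is doubly exponential in $\hat\kappa^2\rho/\varepsilon$, so this is a complexity result and not yet a practical algorithm.

### 4.2 Small radius

The next controller needs only state measurements, and it competes with all causal policies.

**Theorem 6 (Cubic-order SDP).** *Suppose (1) is mean-square stabilizable under $\nu_0$ and $\kappa\rho\le1/10$. Let $(\gamma^*,\theta^*,\lambda^*)$ solve*
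$$\begin{aligned}&\underset{\gamma,\ \theta\in\mathbb B,\ \lambda\ge0}{\text{minimize}}&&\gamma\\&\text{subject to}&&\begin{bmatrix}\gamma-V(0)-\lambda\rho^2&-\tfrac12g^\top&\theta^\top\Gamma^{1/2}\\-\tfrac12g&\lambda I-W&-\Gamma^{1/2}\\\Gamma^{1/2}\theta&-\Gamma^{1/2}&I\end{bmatrix}\succeq0 .\end{aligned}\tag{4}$$
*Then $K_{\theta^*}$ is mean-square stabilizing under every law in $\mathcal A$. With $\hat\gamma=\gamma^*+280(\kappa\rho)^3V(0)$,*
$$J^\star\le\bar J(K_{\theta^*})\le\hat\gamma\le\big(1+700(\kappa\rho)^3\big)J^\star .$$

*Proof.* See Appendix B.2. ∎

The method solves two Riccati equations, $n_w+1$ Lyapunov equations, and an SDP with $n_w+2$ scalar variables. The numerical constants have not been optimized.

**Remark 7.** A bound on $\kappa\rho$ by an absolute constant cannot be avoided in Theorem 6. Take $x_{k+1}=a(1+w_k)x_k$ with $Q=1$ and $2a^2=1-1/\kappa$, so that $P_0=\kappa$. Under $\nu_\rho$, the second moment is multiplied at each step by at least $(1-1/\kappa)(1+\rho)$. For $\kappa\ge2$ and $\kappa\rho\ge2$ this factor is at least one, and $J^\star=\infty$.

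To express the result in terms of data, we recall Theorem 8 of CSP and its proof, fixing its free parameter at $1/4$. Suppose the true law has moments $\mu$ and $\Sigma\succ0$, and its whitened version is sub-Gaussian with variance proxy $\sigma^2\ge1$. Let $\hat\mu,\hat\Sigma$ be the empirical moments of $M$ independent samples, and put $L=n_w+\log(2/\beta)$. For $M$ above an absolute multiple of $\sigma^4L$, the radii of CSP satisfy
$$\rho^2\le3\sigma^2L/M,\qquad r_\Sigma=(1-\rho^2-t_\Sigma)^{-1},\qquad t_\Sigma=O(\sigma^2\sqrt{L/M}).$$
With probability at least $1-\beta$, the true law belongs to the ambiguity set and
$$|\Sigma^{-1/2}(\hat\mu-\mu)|\le\rho,\qquad\hat\Sigma\preceq(1+t_\Sigma)\Sigma.\tag{5}$$
On this event, the stability and cost certificates of both theorems apply to the true system.

**Corollary 8.** *In this setting, suppose the true system is mean-square stabilizable, with Riccati solution $P_{\rm true}$ and $\kappa_{\rm true}=\lambda_{\max}(Q^{-1}P_{\rm true})$. There are absolute constants $c_1,c_2$ with the following property. If $M\ge c_1\sigma^4\kappa_{\rm true}^2L$, then with probability at least $1-\beta$, Theorem 6 applies, its gain stabilizes the true system with cost at most $\hat\gamma$, and*
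$$\hat\gamma/J^\star\le1+c_2\big(\sigma^2\kappa_{\rm true}^2L/M\big)^{3/2}.$$

*Proof.* See Appendix B.3. ∎

This rate measures the error in solving the DR problem. We do not claim a faster rate of convergence to the optimum under the true law.

## 5. Computational limits

The following result concerns rational input in the Turing model. Put $n=n_x+n_w$.

**Theorem 9 (Hardness).** *Fix $\eta>0$ and $c\ge0$. Consider instances with one input, a deterministic initial state, $\kappa\le2$ and $\rho\le1/20$. Unless P = NP, no polynomial-time algorithm does either of the following on all such instances:*

1. *approximate $J^\star$ to relative error $n^c\rho^{3+\eta}$;*
2. *find a static gain $K$ with $\bar J(K)\le(1+n^c\rho^{3+\eta})J^\star$.*

*This remains true for instances in which a static gain attains $J^\star=J^{\rm ma}$, the hypothesis of Theorem 4 holds with $\hat K=0$ and $\hat\kappa=3$, and $1/\rho$ is polynomial in $n$. In particular, unless P = NP, $J^{\rm ma}$ cannot be approximated to relative error $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$, even for $\hat\kappa=3$.*

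*Proof.* See Appendix C. ∎

## 6. Conclusion and future work

Given a robustly stabilizing gain with bounded cost ratio, and a bounded radius, the DR problem over multi-affine policies has an efficient approximation scheme. Unless P = NP, it has no fully polynomial one. For $\kappa\rho\le1/10$, a static gain solves the problem over all causal policies to third order in the radius, which is the best order possible in polynomial time under the same assumption.

For large radii, we do not know whether an approximation scheme can use state measurements alone, or compete with all causal policies. Reducing the function $\phi$ is also open.

## Appendix A. Proof of Proposition 3

Let $z^\theta$ be the trajectory generated by $K_\theta$, regarded as a sequence of functions of $x_0$ and the disturbances. Thus $F(\theta,\delta)=\|z^\theta\|_\delta^2$.

**I. Decay of the stage costs.** Suppose $P_\theta\preceq\bar\kappa Q$, and put $c_k=\|z_k^\theta\|_\theta^2$. Then
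$$\sum_{j\ge k}c_j=\mathbb E_\theta[x_k^\top P_\theta x_k]\le\bar\kappa c_k,$$
so these tails are at most $(1-1/\bar\kappa)^kV(\theta)$. The distribution $c_k/V(\theta)$ is therefore stochastically dominated by the geometric distribution on $\{0,1,\dots\}$ with parameter $1/\bar\kappa$.

For $0\le t<1/\bar\kappa$ we have $1-(1-1/\bar\kappa)e^t\ge1/\bar\kappa-t$. Summing the negative binomial series gives, for integers $r\ge0$,
$$\sum_k(k+1)\cdots(k+r)\,e^{tk}c_k\le\frac{r!\,\bar\kappa^rV(\theta)}{(1-t\bar\kappa)^{r+1}}.\tag{6}$$

Apply (6) at $\theta=0$ with $\bar\kappa=\kappa$, $r=0$ and $t=\rho$, for each deterministic initial state. By Lemma 1(2), $K_0$ stabilizes under every $\nu_\theta$ with $\theta\in\mathbb B$, and
$$P_\theta\preceq P_0/(1-\alpha).$$
From now on set $\bar\kappa=\kappa/(1-\alpha)$ and $\bar V=V(0)/(1-\alpha)$. Then $V(\theta)\le\bar V$, $2\rho\bar\kappa\le2/9$ and $\epsilon_0=\bar\kappa^3\bar V\rho^3$. Using (6) with $t=2\rho$ and Lemma 1, the cost of $K_\theta$ is finite from every initial state under every law in $\mathcal A$. This proves stability.

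**II. A weighted projection bound.** Fix $\theta\in\mathbb B$. Give causal input sequences $v$ the squared norm $\sum_k\mathbb E_\theta[v_k^\top H_\theta v_k]$. Let $Uv$ be the trajectory with zero initial state and inputs $u_k=K_\theta x_k+v_k$.

Along $y=Uv$, put $a_k=\mathbb E_\theta[x_k^\top P_\theta x_k]\le\bar\kappa\|y_k\|_\theta^2$. Identity (2) gives
$$\|y_k\|_\theta^2=\mathbb E_\theta[v_k^\top H_\theta v_k]+a_k-a_{k+1}.$$
Since $a_0=0$, for every $N$ and real $t$,
$$\sum_{k\le N}e^{tk}\|y_k\|_\theta^2\le\sum_{k\le N}e^{tk}\mathbb E_\theta[v_k^\top H_\theta v_k]+(1-e^{-t})\sum_{k\le N}e^{tk}a_k .$$
With stage weights $e^{tk}$, the squared operator norm of $U$ is therefore at most 1 for $t\le0$, and at most $(1-t\bar\kappa)^{-1}$ for $0\le t<1/\bar\kappa$. Without weights, $U$ is an isometry, because $a_k\to0$.

Summing (2) along any causal trajectory $z$ of finite cost that starts at $x_0$ now gives
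$$\|z\|_\theta^2=V(\theta)+\|z-z^\theta\|_\theta^2.\tag{7}$$
In particular, $z^\theta$ is orthogonal to the range of $U$.

Restrict $U$ to multi-affine sequences. Its range $\mathcal T$ consists of the multi-affine trajectories with finite cost and zero initial state. The orthogonal projection onto $\mathcal T$ is $UU^*$. By duality with the weights $e^{-tk}$, the adjoint $U^*$ has norm at most 1 for the weights $e^{tk}$, $t\ge0$. Hence $UU^*$ has squared weighted norm at most $(1-t\bar\kappa)^{-1}$.

**III. Derivatives.** The linearization of the Riccati equation is the invertible closed-loop Lyapunov operator. By the implicit function theorem, $K_\theta$ is analytic in $\theta$. Mean-square stability is an open condition, so $z_k^\theta$ and its derivatives decay exponentially in $k$, locally uniformly in $\theta$. Together with Lemma 1, this justifies termwise differentiation below.

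Write $z=z^\theta$, and let dots denote derivatives in $\theta$ along a unit direction $h$. Let $b_r$ be the $r$-th derivative of the bilinear form $\langle\cdot,\cdot\rangle_\theta$ along $h$. The dynamics do not depend on $\theta$, so $\dot z,\ddot z\in\mathcal T$. For exponentially decaying $y\in\mathcal T$, differentiating $\langle z,y\rangle_\theta=0$ gives
$$\langle\dot z,y\rangle_\theta+b_1(z,y)=0,\qquad\langle\ddot z,y\rangle_\theta+2b_1(\dot z,y)+b_2(z,y)=0.\tag{8}$$

Such $y$ are dense in $\mathcal T$, since they include $Uv$ for finitely supported $v$. Thus $\dot z=-UU^*s$, where the multi-affine sequence $s$ represents $b_1(z,\cdot)$. Lemma 1(3) gives $\|s_k\|_\theta\le k\|z_k\|_\theta$. By Step II and (6),
$$\sum_ke^{tk}\|\dot z_k\|_\theta^2\le\frac{2\bar\kappa^2\bar V}{(1-t\bar\kappa)^4}.$$
Use $k\le e^{\tau k}/(e\tau)$, first with $\tau=1/(5\bar\kappa)$ and then with $\tau=1/(6\bar\kappa)$. This yields
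$$\sum_kk\|\dot z_k\|_\theta^2\le9\bar\kappa^3\bar V,\qquad\sum_kke^{2\rho k}\|\dot z_k\|_\theta^2\le32\bar\kappa^3\bar V.\tag{9}$$
Lemma 1(3), (6) and Cauchy–Schwarz also give
$$|b_3(z,z)|\le6\bar\kappa^3\bar V,\qquad|b_2(z,\dot z)|\le\sqrt{24\cdot2}\,\bar\kappa^3\bar V\le7\bar\kappa^3\bar V.\tag{10}$$
These two bounds remain valid when the derivatives are taken along different unit directions.

Differentiating $V=\langle z,z\rangle_\theta$ and using (8), we obtain
$$\dot V=b_1(z,z),\qquad\ddot V=b_2(z,z)-2\|\dot z\|_\theta^2,\qquad\dddot V=b_3(z,z)+6b_2(z,\dot z)+6b_1(\dot z,\dot z).$$
Hence $|\dddot V|\le(6+42+54)\bar\kappa^3\bar V=102\bar\kappa^3\bar V$. A symmetric trilinear form on a Euclidean space attains its norm on the diagonal (Banach, 1938), so this also bounds mixed third derivatives.

Let $\Psi(\theta)=\frac12\nabla_\delta^2F(\theta,\delta)|_{\delta=\theta}$, so that $h^\top\Psi(\theta)h=\frac12b_2(z,z)$. By (10), this matrix is Lipschitz in $\theta$, in spectral norm, with constant $(3+7)\bar\kappa^3\bar V$.

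**IV. Taylor expansion.** Expanding the Lyapunov equation for $K_0$ to second order in $\delta$ gives $\nabla V(0)=g$ and $\Psi(0)=\Psi$. Differentiating the stationarity condition for $K_\theta$ at zero gives $\dot K=-H_0^{-1}\sum_ih_iE_i$. Since $\dot z=U(\dot Kx)$, we have $\|\dot z\|_0^2=h^\top\Gamma h$. Thus $\nabla^2V(0)=2W$, and $V_2(\delta)=V(0)+g^\top\delta+\delta^\top W\delta$ is the quadratic Taylor polynomial of $V$.

Put $d=\delta-\theta$, so $|d|\le2\rho$. Expand $F(\theta,\cdot)$ at $\theta$. Lemma 1(2–3) and (6), with $r=3$ and $t=2\rho$, give
$$|F(\theta,\delta)-V(\theta)-\nabla V(\theta)^\top d-d^\top\Psi(\theta)d|\le8(9/7)^4\epsilon_0\le22\epsilon_0 .$$
Replacing $V$ by $V_2$ adds an error of at most $102(\frac16+1)\epsilon_0=119\epsilon_0$. Replacing $\Psi(\theta)$ by $\Psi$ adds at most $40\epsilon_0$. Finally,
$$V_2(\theta)+\nabla V_2(\theta)^\top d+d^\top\Psi d=q(\theta,\delta).$$
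The total error is at most $181\epsilon_0$. ∎

## Appendix B. Proofs for the distributionally robust controllers

### B.1 Proof of Theorem 4

Put $\eta=\varepsilon/10$, $T=\lceil\hat\kappa^2/\eta\rceil$ and $\Lambda=e^{T\rho/2}$.

**I. Truncation.** Consider the finite-dimensional space of multi-affine sequences $y=(z_0,\dots,z_{T-1},x_T)$, with
$$\|y\|_\delta^2=\mathbb E_\delta\Big[\sum_{k<T}z_k^\top Cz_k+\hat\kappa\,x_T^\top Qx_T\Big].$$
Let $\mathcal Z$ be the affine subspace of trajectories of (1) starting at $x_0$. Define
$$f(y)=\max_{\delta\in\mathbb B}\|y\|_\delta,\qquad f_*=\min_{y\in\mathcal Z}f(y).$$
By Lemma 1, $\|y\|_0\le f(y)\le\Lambda\|y\|_0$. Continuing any $y\in\mathcal Z$ with $\hat K$ gives a multi-affine policy with worst-case cost at most $f(y)^2$. Its second moments decay exponentially, because $\hat K$ is stabilizing.

Conversely, let $u$ be multi-affine with $\bar J(u)<\infty$. For $0\le j<T$, let $y^{(j)}\in\mathcal Z$ follow $u$ before time $j$ and $\hat K$ thereafter. Since $\hat\kappa\ge1$, the terms from time $j$ onward are at most $\hat\kappa$ times the cost of $\hat K$ from $x_j$. Therefore
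$$\|y^{(j)}\|_\delta^2\le J(u,\nu_\delta)+\hat\kappa^2\,\mathbb E_\delta[x_j^\top Qx_j],$$
where $x_j$ is generated by $u$. By convexity, the average of the $y^{(j)}$ has squared norm at most $(1+\hat\kappa^2/T)J(u,\nu_\delta)$, for every $\delta\in\mathbb B$. Hence
$$f_*^2\le(1+\eta)J^{\rm ma}.\tag{11}$$

**II. Descent.** Apply Lemma 2 with $d=\lceil2(\Lambda T\rho/\eta)^2\rceil$. For any $y$, it finds $\delta\in\mathbb B$ with $\|y\|_\delta\ge(1-\eta)f(y)$.

Let $\Pi$ be the projection onto $\mathcal Z$ in $\|\cdot\|_0$. Put $y^1=\Pi(0)$ and $r=\|y^1\|_0>0$, so that $r\le f_*\le\Lambda r$. A minimizer $y^*$ of $f$ on $\mathcal Z$ satisfies $\|y^*-y^1\|_0\le\|y^*\|_0\le f_*$.

Given $y^t$, choose $\delta_t$ by Lemma 2 and iterate
$$\langle s^t,\cdot\rangle_0=\frac{\langle y^t,\cdot\rangle_{\delta_t}}{\|y^t\|_{\delta_t}},\qquad y^{t+1}=\Pi(y^t-\tau s^t),\qquad\tau=\frac{\eta r}{\Lambda^2}.$$
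Then $\|s^t\|_0\le\Lambda$ and $\langle s^t,y^t-y^*\rangle_0\ge\|y^t\|_{\delta_t}-f_*$. Since projections are nonexpansive,
$$\|y^{t+1}-y^*\|_0^2\le\|y^t-y^*\|_0^2-2\tau\big(\|y^t\|_{\delta_t}-f_*\big)+\tau^2\Lambda^2 .$$
Summing over $N=\lceil\Lambda^3/\eta^2\rceil$ steps gives
$$\min_{t\le N}\|y^t\|_{\delta_t}\le f_*+\frac{f_*^2}{2N\tau}+\frac{\tau\Lambda^2}2\le(1+\eta)f_* .$$
Return a minimizing iterate, continued with $\hat K$, and $\hat\gamma=\|y^t\|_{\delta_t}^2/(1-\eta)^2$. By (11),
$$\bar J(\hat u)\le f(y^t)^2\le\hat\gamma\le\frac{(1+\eta)^3}{(1-\eta)^2}J^{\rm ma}\le(1+\varepsilon)J^{\rm ma}.$$

**III. Compact representation.** Listing all monomials would take order $(n_w+1)^T$ space. Instead, store each sequence by a *realization* of order $m$:
$$\xi_0=Gx_0\in\mathbb R^m,\qquad\xi_{k+1}=\sum_{i=0}^{n_w}w_k^{(i)}G_{k,i}\,\xi_k,\qquad y_k=O_k\xi_k .$$
All required operations can be performed on realizations.

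- Orders add under sums. The inner product of two realized sequences, at any $\delta$, follows from the linear recursion for the cross moment of their states.
- Differentiating the recursion realizes $\partial_hy$ with order $2m$. Thus $\Xi$ can be computed from $n_w^2$ inner products.
- The coefficients of $s^t_k$ are those of $y^t_k$ multiplied by $S_{\delta_t}^{\otimes k}$ and scaled. So $s^t$ is realized, with the same order, by replacing $G_{k,i}$ with $\sum_j(S_{\delta_t})_{ij}G_{k,j}$ and scaling the outputs.
- Projecting a realized sequence onto $\mathcal Z$ is a finite-horizon LQ tracking problem under $\nu_0$, with state $(x_k,\xi_k)$. Its cost is convex and its input weight is $R\succ0$. The Riccati recursion gives an optimal input linear in $(x_k,\xi_k)$. This input is multi-affine, so it defines the projection, which has order $m+n_x$.

The orders of the iterates obey $m_1=n_x$ and $m_{t+1}=2m_t+n_x$, so $m_t\le2^tn_x$. The total work is a fixed polynomial in $2^Nn_x$, $n_u$, $n_w$, $T$ and $8^d$. The numbers $N,T,d$ depend only on $\hat\kappa,\rho,\varepsilon$. ∎

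### B.2 Proof of Theorem 6

**I. Upper bound.** By the S-lemma, $q(\theta,\cdot)\le\gamma$ on $\mathbb B$ if and only if, for some $\lambda\ge0$,
$$\gamma-q(\theta,\delta)-\lambda(\rho^2-|\delta|^2)\ge0\quad\text{for all }\delta\in\mathbb R^{n_w}.\tag{12}$$
A Schur complement turns this into the constraint in (4). Hence the SDP attains its minimum, and
$$\gamma^*=\min_{\theta\in\mathbb B}\max_{\delta\in\mathbb B}q(\theta,\delta).$$
Proposition 3 gives stability and $\bar J(K_{\theta^*})\le\gamma^*+181\epsilon_0\le\hat\gamma$.

**II. Two means suffice for the model.** The function $q$ is convex in $\theta$. By the minimax theorem, there is a probability measure $\pi$, supported on maximizers of $q(\theta^*,\cdot)$, such that $\theta^*$ minimizes $\int q(\theta,\delta)\,d\pi(\delta)$ over $\mathbb B$. Its barycenter $\bar\delta$ lies in $\mathbb B$, so $\Gamma(\theta^*-\bar\delta)=0$.

At the optimal solution, the zeros of the nonnegative quadratic (12) form an affine subspace. The maximizers are the intersection of this subspace with $\mathbb B$ if $\lambda^*=0$, and with its boundary otherwise. In either case, every point of their convex hull is a convex combination of two maximizers. Write $\bar\delta=\pi_1\delta_1+\pi_2\delta_2$ in this way, and put $d=\delta_1-\delta_2$. Then
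$$\gamma^*=\sum_j\pi_jq(\bar\delta,\delta_j)=\sum_j\pi_jV_2(\delta_j)+\pi_1\pi_2\,d^\top\Gamma d.\tag{13}$$

**III. Lower bound for every causal policy.** Let $u$ be causal with $\bar J(u)<\infty$, and let $z$ be its trajectory. By (7),
$$\bar J(u)\ge\sum_j\pi_jV(\delta_j)+\sum_j\pi_j\|z-z^{\delta_j}\|_{\delta_j}^2 .$$
Put $\Delta=z^{\delta_1}-z^{\delta_2}$. At stage $k$, let $p_j$ be the density of $(w_0,\dots,w_{k-1})$ under $\nu_{\delta_j}$, and set $\bar p=p_1p_2/(\pi_1p_1+\pi_2p_2)$. Minimizing pointwise over $z_k$ gives
$$\sum_j\pi_j\|z_k-z_k^{\delta_j}\|_{\delta_j}^2\ge\pi_1\pi_2\int\bar p\,\Delta_k^\top C\Delta_k,$$
where the integral includes expectation over $x_0$.

Now $p_1^2/\bar p=\pi_1p_1^2/p_2+\pi_2p_1$, and $p_1^2/p_2$ is $e^{k|d|^2}$ times the density under $\nu_{\delta_1+d}$. Since $\Delta$ is multi-affine, Lemma 1(2) gives
$$\int\frac{p_1^2}{\bar p}\,\Delta_k^\top C\Delta_k\le e^{k(|d|+|d|^2)}\|\Delta_k\|_{\delta_1}^2 .$$
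We have $|d|+|d|^2\le2.4\rho$, because $\rho\le1/10$. Cauchy–Schwarz therefore yields
$$\int\bar p\,\Delta_k^\top C\Delta_k\ge e^{-2.4\rho k}\|\Delta_k\|_{\delta_1}^2\ge(1-2.4\rho k)\|\Delta_k\|_{\delta_1}^2 .$$

Write $\Delta$ as the integral of $\dot z$ from $\delta_2$ to $\delta_1$. Lemma 1(2) and (9) give
$$\sum_kk\|\Delta_k\|_{\delta_1}^2\le32\bar\kappa^3\bar V|d|^2\le128\bar\kappa^3\bar V\rho^2 .$$
Also, $\|\Delta\|_{\delta_1}^2=F(\delta_2,\delta_1)-V(\delta_1)$ by (7). Summing over $k$ and using $\pi_1\pi_2\le1/4$, we obtain
$$\bar J(u)\ge\pi_1^2F(\delta_1,\delta_1)+\pi_2F(\delta_2,\delta_2)+\pi_1\pi_2F(\delta_2,\delta_1)-77\epsilon_0 .$$
The three weights sum to one. With $q$ in place of $F$, their combination equals $\gamma^*$ by (13). Proposition 3 thus gives $J^\star\ge\gamma^*-258\epsilon_0$. Since $J^\star\ge V(0)$,
$$\hat\gamma\le J^\star+(280+1.53\cdot258)\alpha^3V(0)\le(1+700\alpha^3)J^\star.\qquad∎$$

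### B.3 Proof of Corollary 8

Work on the event described before the corollary, in coordinates where the true law has mean zero and covariance $I$. By (5), the central law $\mathcal N(\hat\mu,r_\Sigma\hat\Sigma)$ has mean of norm at most $\rho$ and covariance at most $r_\Sigma(1+t_\Sigma)I$. Its second-moment matrix for $(1,w)$ is therefore at most $e^tI$, where
$$t=\rho+\log\big(r_\Sigma(1+t_\Sigma)\big)=O(\sigma^2\sqrt{L/M}).$$
For $c_1$ large enough, $t\kappa_{\rm true}\le1/2$. Apply the tensor comparison of Lemma 1 and the bound (6) to the true optimal gain. This shows that the central system is stabilizable and $P_0\preceq2P_{\rm true}$. Hence $\kappa\rho\le2\kappa_{\rm true}\sigma\sqrt{3L/M}$, which is at most $1/10$ after enlarging $c_1$. Theorem 6 proves the claim. ∎

## Appendix C. Proof of Theorem 9

**I. The cubic form.** Take a graph with $p$ vertices, at least one edge, and clique number $\omega$. Split the mean as $\delta=(s,\xi,\zeta)$, with one scalar $s$, one coordinate $\xi_i$ per vertex, and one coordinate $\zeta_{ij}$ per edge. Put $f(\xi,\zeta)=\sum_{ij}\zeta_{ij}\xi_i\xi_j$, summed over edges.

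Motzkin and Straus (1965) proved that the maximum of $\sum_{ij}y_iy_j$ over the probability simplex is $(1-1/\omega)/2$. Maximizing first over $\zeta$, as in Nesterov (2003), shows that the maximum of $f$ on the unit sphere is
$$f^*=\sqrt{\tfrac2{27}(1-1/\omega)}<0.28 .$$
Distinct clique numbers give values of $f^*$ that differ by $\Omega(p^{-2})$.

**II. The system.** We take a direct sum of chains of scalar states. In each chain, the first state starts at 1 and is then zero. The other states start at 0. Each state feeds the next, and the last feeds none. The matrix $Q$ is a positive multiple of the identity on each chain, called its weight, and $R=1$. There are three types of block.

*Cubic blocks.* Fix disturbance coordinates $i_1,i_2,i_3$, not necessarily distinct. For each of the four sign patterns with $\sigma_1\sigma_2\sigma_3=1$, take a chain of four states whose $r$-th link multiplies by $(1+\sigma_rw^{(i_r)})/2$. The second moment of this factor is $\frac12(1+\sigma_r\delta_{i_r}+\delta_{i_r}^2/2)$. At unit weight, the sum of the four costs is a constant, plus a diagonal quadratic form, plus $\frac12\delta_{i_1}\delta_{i_2}\delta_{i_3}+O(\rho^4)$. Use weight 8 for $s^3$, and weight $2\lambda$ for each monomial of $f$, where $0<\lambda\le1$.

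*Quadratic blocks.* A two-state chain with factor $w^{(i)}$ costs $2+\delta_i^2$ at unit weight.

*The controlled block.* Take one two-state chain of unit weight. Its second state receives the input minus the $s$-coordinate of $w$ times the first state. Including the input penalty, its cost is at least $2+2u_0^2-2u_0s+s^2$, with equality if all later inputs vanish. A static gain acting only on its first state achieves equality for any $u_0$.

Every block has $\kappa\le2$, and $K_0=0$. For $\rho\le1/20$, Step I of Appendix A shows that $\hat K=0$ and $\hat\kappa=3$ satisfy the hypothesis of Theorem 4.

Choose the weights of the quadratic blocks so that all diagonal quadratic coefficients are equal. The least cost for a given first input is then
$$\Phi(u_0,\delta)=c_0+c_1|\delta|^2+2u_0^2-2u_0s+4s^3+\lambda f(\xi,\zeta)+O(p^2\rho^4).$$
Here $c_0,c_1=O(p^3)$ are known rationals, $c_1\ge1$, and the remainder does not depend on $u_0$. Also $n=O(p^2)$. By Lemma 1(1), $J^\star=J^{\rm ma}=\min_{u_0}\max_{\delta\in\mathbb B}\Phi(u_0,\delta)$, and a static gain attains this value.

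**III. The value and the first input both reveal $f^*$.** Write $2u_0=\rho^2(3+t)$, and rescale $\delta=\rho h$ with $h=(s,\xi,\zeta)$ in the unit ball. Then
$$\Phi=c_0+c_1\rho^2+\rho^3\psi_t(h)+2u_0^2+O(p^2\rho^4),$$
$$\psi_t(h)=-\frac{c_1}\rho(1-|h|^2)+4s^3-(3+t)s+\lambda f(\xi,\zeta).$$
Put $\ell=\lambda f^*$ and $t_*=-\sqrt3\,\ell/4$. Test the unit vector with $s=1$, and the best unit vector with $s=-1/2$. For every $t$, this gives
$$\max_h\psi_t(h)\ge1+\max\big\{-t,\ t/2+(3/4)^{3/2}\ell\big\}\ge1-t_*+\tfrac12|t-t_*|.\tag{14}$$

Now take $t=t_*$. The terms of $\psi_{t_*}$ after the first have radial derivative at most 17 in absolute value, while $c_1/\rho\ge20$. The maximum is therefore attained on the unit sphere. There,
$$\psi_{t_*}(h)\le1-(1-s)(2s+1)^2+\chi(s),\qquad\chi(s)=-t_*s+\ell(1-s^2)^{3/2}.$$
The function $\chi$ is $2\ell$-Lipschitz and equals $-t_*$ at both $s=1$ and $s=-1/2$. The term $(1-s)(2s+1)^2$ is at least $1-s$ for $s\ge0$, and at least $4(s+\frac12)^2$ for $s\le0$. Since $2\ell\le1$, it follows that
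$$\max_h\psi_{t_*}(h)\le1-t_*+\ell^2/4.\tag{15}$$

At $t=t_*$ we have $2u_0^2=O(\rho^4)$, and this term is always nonnegative. Thus (14) and (15) imply
$$J^\star=c_0+c_1\rho^2+\rho^3\big(1-t_*+O(\lambda^2+p^2\rho)\big).$$
They also imply that any policy with worst-case cost at most $J^\star+\epsilon\rho^3$ has $|t-t_*|=O(\epsilon+\lambda^2+p^2\rho)$.

Either output in the theorem consequently determines $f^*$ to within
$$O\Big(\lambda+\frac{n^c\rho^\eta J^\star+p^2\rho}{\lambda}\Big).$$
For a gain $K$, one reads off $t$ from $u_0=Kx_0$. Choose $\lambda$ to be a sufficiently small rational multiple of $p^{-2}$. Since $J^\star=O(p^3)$, choosing $\rho=p^{-N}$ for a sufficiently large constant integer $N=N(c,\eta)$ makes the error less than half the gap between possible values of $f^*$. This determines $\omega$ in polynomial time, which is impossible unless P = NP.

Finally, $1/\rho$ is polynomial in $n$. A fully polynomial scheme run with $\varepsilon=\rho^4$ would therefore also determine $\omega$. ∎
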